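# The Cost of a Hard Capacity Limit in Large Population Games on Unreliable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves $N$ linear plants with at most $\mathcal C$ transmissions per slot and minimizes a weighted age of information. Transmissions are erased independently with a common probability $p\in(0,1)$. We assume that $\mathcal C/N$ stays away from $0$ and $1$, and that the agents' parameters, which may all differ, lie in a compact set on which $\varrho(A)^2p<1$. For large $N$, we bound the gap between the optimal cost and its average-capacity relaxation from both sides by a Gaussian integral of the relaxed demand curve. The bounds agree up to constants, in front of the integral and in its exponent, and an additive term $e^{-\Omega(\sqrt N)}$. An explicit policy meets the upper bound. With finitely many types in fixed proportions, the gap is $e^{-\Theta(N)}$ except on a discrete set of capacity ratios, where it is $\Theta(N^{-1/2})$. For evenly spread noise levels it is $\Theta(1/N)$, again outside a discrete set. We also show that the tie-breaking protocol of Aggarwal et al. is not exponentially close to optimal, contrary to their claim. Finally, under controllability and observability, our schedule supports an $O(1/N)$-Nash equilibrium of the agents' game.

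## I. Introduction

When many feedback loops share a lossy wireless link, only some of them can be refreshed in each slot. Schedules are usually designed by first imposing the capacity limit on average, which decouples the loops, and then repairing the solution so that it obeys the limit at all times. This paper determines how much the repair must cost.

We work in the model of Aggarwal, Zaman, Bastopcu and Başar [1]. There, $N$ cost-coupled agents receive their states through a base station (BS), which minimizes a weighted age of information. For finitely many types with $\|A\|_F^2p<1$, [1, Theorem 4] states that a maximum-age tie-breaking protocol (MATB-P) approaches optimality exponentially fast in $N$. We show that this statement is false. We then give a policy that does converge exponentially, for all but a discrete set of capacity ratios, as one case of an estimate valid for arbitrary populations.

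The problem is a restless bandit [3], [4]. Index policies for age costs were studied in [5], [6], and truncations of the relaxed policy were given $O(N^{-1/2})$ guarantees in [2], [7]. For identical arms with finitely many states, Gast, Gaujal and Yan [8] proved an exponential rate under nondegeneracy and a global attractor condition. Hong et al. [9] replaced the attractor by local stability and proved an $\Omega(N^{-1/2})$ relaxation gap for a class of unstable instances. A recent extension gives $O(1/N)$ for identical arms with several constraints [10]. When all arms differ, the average-cost guarantee for finite state spaces is $O(N^{-1/2})$ [11]. The results in [8]–[11] allow general transition laws, whereas ours rely on the age dynamics.

Two ideas we use have precedents. Guiding a real system by a simulated relaxed one is due to Hong et al. [12]. That the loss depends on how many types lie near the dual price is known in finite-horizon allocation; see [13] and the discussion in [10]. In our policy the simulation only sets quotas for groups of agents, and each fluctuation is absorbed by a group that can do so cheaply.

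Under the assumptions in the abstract, our contributions are as follows.

1. Theorem 1 gives upper and lower bounds of the same form for each population. It allows unbounded ages and exponentially growing costs, and needs no finite type set, nondegeneracy or attractor. Its condition $\varrho(A)^2p<1$ is necessary for a finite cost.
2. Corollary 1 derives the rates $e^{-\Theta(N)}$, $\Theta(N^{-1/2})$ and $\Theta(1/N)$. The last holds for populations in which no two agents are alike.
3. Proposition 2 shows that MATB-P stays $\Omega(N^{-1/2})$ above the relaxed value.
4. For controllable and observable agents, Theorem 2 improves the Nash error $O((\min_\phi N_\phi)^{-1/2})$ of [1, Theorem 5] to $O(1/N)$, without the contraction assumption used there.

Section II states the problems, Section III constructs the policy, and Section IV analyzes it. Section V treats the game, Section VI gives examples, and Section VII concludes. The longer proofs are in the appendices.

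**Notations:** $\varrho(A)$ is the spectral radius, $\|x\|_Q^2=x^\top Qx$, $x^+=\max(x,0)$, and $s=1-p$. The letter $K$ denotes a large constant that may change from line to line. Unless stated otherwise, it depends only on the data $p,\alpha_0,\mathcal K$ of Assumption 1, and $N$ is large in terms of the same data.

For a bounded process $Y_k$, we write $\langle Y\rangle$ for the limit of $T^{-1}\sum_{k<T}\mathbb E Y_k$ along a fixed free ultrafilter. This average is linear, monotone and shift invariant, and lies between the lower and upper limits.

## II. Problem Formulation

Agent $i\in\{1,\dots,N\}$ has the plant
$$X^i_{k+1}=A_iX^i_k+B_iU^i_k+W^i_k .$$
The noises have mean zero and covariance $C_{W^i}$. The initial states have uniformly bounded second moments. All these variables are independent.

In slot $k$ the BS chooses $\zeta^i_k\in\{0,1\}$, using past acknowledgments and private randomness. The channel variables $\beta^i_k\in\{0,1\}$ are independent of each other and of the plants, and $\mathbb P(\beta^i_k=0)=p$. Ages start at $\tau^i_0=0$ and obey
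$$\tau^i_{k+1}=(1-\zeta^i_k\beta^i_k)(\tau^i_k+1).$$
The decoder's estimate is $Z^i_k=X^i_k$ if $\tau_k^i=0$, and $Z^i_k=A_iZ^i_{k-1}+B_iU^i_{k-1}$ otherwise. Given the ages, the error $e_k^i=X_k^i-Z_k^i$ has mean square $w_i(\tau_k^i)$, where
$$w_i(\tau)=\sum_{\ell=0}^{\tau-1}\operatorname{tr}\big((A_i^{\ell})^\top A_i^{\ell}C_{W^i}\big).$$

With $\mu^N_k=N^{-1}\sum_jX^j_k$, agent $i$ minimizes
$$J_i=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\big[\|X^i_k-\mu^N_k\|^2_{Q_i}+\|U^i_k\|^2_{R_i}\big].$$
The BS has running costs $c_i(\tau)=\tau w_i(\tau)$, and a scheduling policy $\gamma$ costs
$$J(\gamma)=\limsup_{T\to\infty}\frac1{NT}\sum_{k<T}\sum_i\mathbb E\,c_i(\tau^i_k).$$

**Problem 1.** Minimize $J(\gamma)$ subject to $\sum_i\zeta^i_k\le\mathcal C$ for every $k$, where $\mathcal C$ is an integer. Call the infimum $J^*$.

**Problem 2.** Minimize $J(\gamma)$ subject to $\limsup_T T^{-1}\sum_{k<T}\sum_i\mathbb E\zeta^i_k\le\mathcal C$.

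**Assumption 1.** We have $0<p<1$ and $\alpha_0\le\mathcal C/N\le1-\alpha_0$ for a fixed $\alpha_0>0$. The tuples $(A_i,B_i,C_{W^i},Q_i,R_i)$ lie in a fixed compact set $\mathcal K$ on which $C_W>0$ and $\varrho(A)^2p<1$.

Assumption 1 is in force throughout. It gives a constant $b\in(1,1/p)$ such that
$$c_i(\tau+1)-c_i(\tau)\ge 1/K,\qquad c_i(\tau)\le Kb^\tau. \tag{1}$$
Indeed, the increment is at least $w_i(\tau+1)\ge\operatorname{tr}C_{W^i}$. The second bound follows from Cauchy's integral formula for $A^\ell$ and compactness.

**Remark 1.** The spectral condition cannot be weakened. Every policy has $\mathbb P(\tau^i_k\ge a)\ge p^a$ for $k\ge a$. Hence
$$\mathbb Ec_i(\tau^i_k)\ge\lambda_{\min}(C_{W^i})\sum_{a=1}^kp^a\varrho(A_i)^{2a-2},$$
which diverges if $\varrho(A_i)^2p\ge1$.

## III. Solution to the BS-level Problem

### A. Solution to Problem 2

An agent that transmits whenever its age is at least $j$ uses the channel at rate $r(j)=1/(1+sj)$. Define
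$$F_i(\tau)=s\sum_{\ell\ge0}p^\ell c_i(\tau+\ell),\qquad \nu_i(\tau)=\sum_{j=0}^{\tau}\frac{F_i(j+1)-F_i(j)}{r(j)},$$
with $\nu_i(-1)=0$. The function $\nu_i$ is Whittle's index (compare [5]). By (1), its increments are at least $1/K$, and $\nu_i(\tau)\le K(1+\tau)b^\tau$.

For a price $\lambda\ge0$, set
$$\kappa_i(\lambda)=\min\{\tau\ge0:\nu_i(\tau)>\lambda\},\qquad D(\lambda)=\sum_ir(\kappa_i(\lambda)).$$
The *demand curve* $D$ is a nonincreasing, right-continuous step function with $D(0)=N$. Put
$$\lambda^*=\min\{\lambda:D(\lambda)\le\mathcal C\},\qquad \Delta(\lambda)=|D(\lambda)-\mathcal C|,\qquad\Delta_0=\min_\lambda\Delta(\lambda).$$
The bounds on $\nu_i$ give $1/K\le\lambda^*\le K$. They also give an integer constant $L\ge1$ with $\kappa_i(\lambda)\le L$ for all $i$ and all $\lambda\le\lambda^*+1$. Define
$$J_R=\frac1N\Big[\sum_iF_i(0)+\int_0^{\lambda^*}(D(\lambda)-\mathcal C)\,d\lambda\Big].$$

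At price $\lambda$, agent $i$ is *due* if $\tau^i_k\ge\kappa_i(\lambda)$. Let $P_k(\lambda)$ count the due agents that are not scheduled, and let $E_k(\lambda)$ count the scheduled agents that are not due. Let $I_k=\mathcal C-\sum_i\zeta^i_k$ be the idle capacity. Set
$$M_k(\lambda)=\begin{cases}E_k(\lambda)+I_k,&\lambda<\lambda^*,\\ P_k(\lambda),&\lambda\ge\lambda^*.\end{cases}$$
The *penalty* in slot $k$ is $g_k=\int_0^\infty M_k(\lambda)\,d\lambda$, that is,
$$g_k=\lambda^*I_k+\sum_i\Big[(1-\zeta^i_k)(\nu_i(\tau^i_k)-\lambda^*)^++\zeta^i_k(\lambda^*-\nu_i(\tau^i_k))^+\Big].\tag{2}$$

**Lemma 1.** Every policy feasible for Problem 2 satisfies
$$r(L)\int_0^{\lambda^*+1}\langle M(\lambda)\rangle\,d\lambda\le N(J(\gamma)-J_R)\le\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb Eg_k .$$

The proof is in Appendix A. The left side is nonnegative. The right side vanishes for the policy that randomizes at time zero between the threshold vectors $\kappa(\lambda^*-)$ and $\kappa(\lambda^*)$ so that its mean load is $\mathcal C$. Thus $J_R$ is the value of Problem 2.

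### B. A Policy for Problem 1

The *quota policy* $\gamma_Q$ uses the parameters
$$\eta=\tfrac14\min\{s\,r(L),\alpha_0\},\qquad\vartheta=sp^{2L},\qquad\Lambda=\big\lceil(L+1)^2\max\{1/\eta,4/\vartheta\}\big\rceil,$$
$$H=\big\lfloor\tfrac12\min\{\mathcal C,N-\mathcal C\}\big\rfloor,\qquad m_0=\big\lfloor\max\{\sqrt N,\Delta_0/4\}\big\rfloor.$$
Since $\Delta_0\le\min\{\mathcal C,N-\mathcal C\}$, we have $m_0\le H$ and $m_0\le\mathcal C/4$. Steps 1–3 below are done once, and Steps 4–6 in every slot.

*Step 1: thresholds.* Start from the thresholds $\kappa_i(\lambda^*-)$. Raise them to $\kappa_i(\lambda^*)$, one agent at a time, until the total rate is at most $\mathcal C$. The resulting thresholds $\kappa_i$ satisfy
$$\mathcal C-1\le\sum_ir(\kappa_i)\le\mathcal C,\qquad\nu_i(\kappa_i-1)\le\lambda^*\le\nu_i(\kappa_i).\tag{3}$$
By (2), leaving agent $i$ unscheduled at age $\kappa_i$ costs $x_i^+=\nu_i(\kappa_i)-\lambda^*$. If $\kappa_i\ge1$, scheduling it at age $\kappa_i-1$ costs $x_i^-=\lambda^*-\nu_i(\kappa_i-1)$. At least $N-\mathcal C$ agents have $\kappa_i\ge1$.

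*Step 2: two lists.* Run $H$ rounds. In each round, the $+$ list picks the remaining agent with the smallest $x^+_i$. Then the $-$ list picks the remaining agent with $\kappa_i\ge1$ and the smallest $x^-_i$. Append all unpicked agents to the $+$ list. For $m\le H$, let $z^\pm(m)$ be the cost $x_i^\pm$ of the $m$th pick of the $\pm$ list. It is nondecreasing in $m$.

*Step 3: groups.* A *group* consists of the agents of one list that share a threshold, kept in list order. It is *large* if it has at least $m_0/(L+1)$ members, and *small* otherwise. The small groups contain at most $2m_0\le\mathcal C/2$ agents in total.

For $m_0\le m\le H$, fix a group $G^\pm(m)$ that contains at least $m/(L+1)$ of the first $m$ picks of the $\pm$ list. This group is large.

*Step 4: virtual copies.* The BS simulates a copy of each agent, started at age zero. The copy of agent $i$ is *active* when its age is at least $\kappa_i$. Let $\tilde u^G_k$ count the active copies in group $G$, and put $d_k=\sum_G\tilde u^G_k-\mathcal C$. Slot $k$ is *normal* if both of the following hold:

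- $\Lambda|d_k|\le H$.
- In every large group $G$, with threshold $j$, at least $2\eta|G|$ copies are active and, if $j\ge1$, at least $2\eta|G|$ copies have age $j-1$.

*Step 5: quotas.* In a normal slot, put $m_k=\max\{\Lambda|d_k|,m_0\}$. Every group receives the quota $u^G_k=\tilde u^G_k$, except for one *adjusted* group, which receives $\tilde u^G_k-d_k$. The adjusted group is $G^+(m_k)$ if $d_k>0$ and $G^-(m_k)$ if $d_k<0$.

In any other slot, small groups receive $\tilde u^G_k$ and large groups receive $\lfloor\mathcal C|G|/(2N)\rfloor$.

*Step 6: transmissions.* Each group schedules its $u^G_k$ oldest members. Ties favor earlier members in a $-$ group and later members in a $+$ group.

Within each group, pair $\min\{u^G_k,\tilde u^G_k\}$ scheduled agents with active copies, pairing an agent with its own copy whenever possible. A paired copy receives its partner's channel outcome. An unpaired active copy succeeds with probability $s$, using a fresh coin.

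The adjusted group has $|G|\ge m_k/(L+1)$, so
$$|d_k|\le\eta|G|/(L+1).\tag{4}$$
It follows that every large group has $\eta|G|\le u^G_k\le|G|$ in every slot. The quotas sum to $\mathcal C$ in normal slots and to at most $\mathcal C$ otherwise. Hence $\gamma_Q$ is feasible for Problem 1. Each slot requires only counting and sorting.

Given the past, the active copies receive independent outcomes. The copies are therefore independent threshold chains, each aperiodic and positive recurrent. By induction, the members of a small group always have the same ages as their copies.

## IV. Tail-bound Analysis and Optimality

We first control large ages. The proof is in Appendix B.

**Proposition 1.** There is a constant $a_0\ge L$ such that, under $\gamma_Q$ and for every $k$,
$$\mathbb E\,\#\{i:\tau^i_k\ge a,\ \zeta^i_k=0\}\le Ne^{-am_0/K}\quad(a\ge a_0),$$
$$\frac1N\sum_i\mathbb P(\tau^i_k\ge a)\le Kp^a\quad(a\ge0).$$

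By Remark 1, the second bound is optimal up to its constant. The main result is expressed through
$$\Phi_N(\theta)=\frac1{\sqrt N}\int_0^{\lambda^*+1}\exp\Big(-\theta\,\frac{(D(\lambda)-\mathcal C)^2}{N}\Big)d\lambda .$$

**Theorem 1.** Under Assumption 1 there are $K$ and $N_0$, depending only on $p,\alpha_0,\mathcal K$, such that every population of size $N\ge N_0$ satisfies
$$\frac1K\,\Phi_N(K)\le J^*-J_R\le J(\gamma_Q)-J_R\le K\,\Phi_N(1/K)+Ke^{-(\sqrt N+\Delta_0)/K}.$$

The upper bound is proved in Appendix C and the lower bound in Appendix D. The integral measures the set of prices at which demand is within a fluctuation of order $\sqrt N$ of capacity.

**Corollary 1.** We always have $J(\gamma_Q)-J^*\le K/\sqrt N$. Moreover, both $J^*-J_R$ and $J(\gamma_Q)-J_R$ have the following orders, with constants that may depend on the limiting data.

(a) Suppose there are finitely many types $\phi$, with $N_\phi=N\mathbb P(\phi)+O(1)$ agents each, and $\mathcal C=\alpha N+O(1)$. Let $\mathcal E$ be the set of values of $D_\infty(\lambda)=\sum_\phi\mathbb P(\phi)r(\kappa_\phi(\lambda))$. This set accumulates only at $0$. The order is $e^{-\Theta(N)}$ if $\alpha\notin\mathcal E$, and $\Theta(N^{-1/2})$ if $\alpha\in\mathcal E$.

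(b) Suppose $\mathcal C=\alpha N+O(\sqrt N)$ and $D=ND_\infty+O(\sqrt N)$ uniformly on bounded intervals. Suppose also that $D_\infty(\lambda_0)=\alpha$ at a point $\lambda_0>0$ where $D_\infty$ has finite, nonzero one-sided derivatives. Then the order is $\Theta(1/N)$.

*Proof.* The first claim follows from $\Phi_N\le(\lambda^*+1)/\sqrt N$ and $J^*\ge J_R$.

In (a), $D=ND_\infty+O(1)$ uniformly. If $\alpha\notin\mathcal E$, then $\Delta_0=\Omega(N)$, while $\Delta\le N$ everywhere. Both bounds of Theorem 1 are then $e^{-\Theta(N)}$.

If $\alpha\in\mathcal E$, then $D_\infty=\alpha$ on a maximal interval $[\lambda_1,\lambda_2)$ of positive length, and $\lambda^*\ge\lambda_1$ for large $N$. So $\Delta=O(1)$ on a part of $[0,\lambda^*+1]$ of length bounded below, and $\Phi_N(\theta)=\Theta(N^{-1/2})$.

In (b), monotonicity gives $\lambda^*\to\lambda_0$. On $[0,\lambda^*+1]$, it also places $\Delta(\lambda)$ between two positive multiples of $N|\lambda-\lambda_0|$, up to $O(\sqrt N)$. The integral in $\Phi_N(\theta)$ is therefore $\Theta(N^{-1/2})$. ∎

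We now turn to MATB-P. Its agents issue requests by a randomized threshold rule, and the BS serves the oldest requesters, up to $\mathcal C$ of them.

In such a rule, agent $i$ requests at every age above some $j_i$ and never below $j_i$. At age $j_i$ it requests with probability $q_i$, using a fresh coin. If all requests were granted, its rate would be
$$\bar r_i=\frac1{1+s(j_i+1-q_i)}.$$
Feasibility of the rule for Problem 2, which is part of [1, Proposition 1], means $\sum_i\bar r_i\le\mathcal C$.

**Proposition 2.** Suppose $\sum_i\bar r_i\le\mathcal C$ and the $j_i$ are bounded independently of $N$. Every policy for Problem 1 that schedules only requesting agents has $J(\gamma)-J_R\ge1/(K\sqrt N)$ for large $N$. Here $K$ may also depend on the bound on the $j_i$.

The proof is in Appendix E.

**Remark 2.** For $\alpha\notin\mathcal E$, Corollary 1(a) and Proposition 2 give
$$J(\gamma_Q)-J^*\le e^{-\Omega(N)},\qquad J(\text{MATB-P})-J^*=\Omega(N^{-1/2}).$$
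This contradicts [1, Theorem 4]. The argument in [1] applies a Chernoff bound to the event that more than $\mathcal C$ agents request. Under an optimal relaxed policy, the mean number of requests is itself $\mathcal C$, so that bound gives no decay.

## V. Solution to the Agent-Level Game Problem

A *decentralized* control policy may use the agent's own estimates and past controls, together with the history of all ages. A *centralized* policy may also use the estimates and past controls of the other agents.

**Assumption 2.** On $\mathcal K$ we have $Q\ge0$ and $R>0$, the pair $(A,B)$ is controllable, and $(A,Q^{1/2})$ is observable.

Put $\chi=1-1/N$. Let $\Pi_i$ be the stabilizing Riccati solution for $(A_i,B_i,\chi^2Q_i,R_i)$, and let
$$\Gamma_i=(R_i+B_i^\top\Pi_iB_i)^{-1}B_i^\top\Pi_iA_i .$$

**Theorem 2.** Let Assumptions 1 and 2 hold, let $N$ be large, and let the BS use $\gamma_Q$. The controls $U^i_k=-\Gamma_iZ^i_k$ form an exact Nash equilibrium among decentralized policies. Against centralized deviations they form a $(K/N)$-Nash equilibrium, where $K$ also depends on the bound on the initial moments.

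Conclusions of this kind are known for games without a scheduled channel [14], [15]. The proof is a completion of squares, and Proposition 1 supplies the moment bound it needs.

*Proof.* The matrices $\bar A_j=A_j-B_j\Gamma_j$ are uniformly exponentially stable, by compactness and continuity of the Riccati solution. Also
$$X^j_{k+1}=\bar A_jX^j_k+B_j\Gamma_je^j_k+W^j_k .$$
Proposition 1 and (1) bound $N^{-1}\sum_j\mathbb E\|e^j_k\|^2$ uniformly in $k$. Hence $N^{-1}\sum_j\mathbb E\|X^j_k\|^2\le K$.

Given the ages, the $X^j_k$ are independent with means $\bar A_j^k\mathbb EX^j_0$. Therefore $y_k=N^{-1}\sum_{j\ne i}X^j_k$ satisfies
$$\mathbb E\|y_k-\mathbb Ey_k\|^2\le K/N,\qquad\mathbb Ey_k\to0.\tag{5}$$

Fix a deviation of agent $i$ with finite cost, and drop the index $i$. The deviation affects neither $y_k$ nor the errors. Let $u_k$ and $x_k$ be the changes in control and state, so that $x_0=0$ and $x_{k+1}=Ax_k+Bu_k$. Below, $X,Z,U$ are the equilibrium processes. With $v_k=\mathbb E[\chi^2\|x_k\|_Q^2+\|u_k\|_R^2]$, the expected stage cost changes by
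$$v_k+2\mathbb E[\chi^2X_k^\top Qx_k+U_k^\top Ru_k]-2\chi\,\mathbb E[x_k^\top Qy_k].$$

Condition on all ages and on all samples delivered up to time $k$ in equilibrium. This determines $u_k$, $x_k$ and $x_{k+1}$. It leaves $e_k$ and $Z_{k+1}-\bar AZ_k$ with mean zero. The Riccati identities $\Pi=\chi^2Q+\bar A^\top\Pi A$ and $R\Gamma=B^\top\Pi\bar A$ then give
$$\mathbb E[\chi^2X_k^\top Qx_k+U_k^\top Ru_k]=\mathbb E[Z_k^\top\Pi x_k-Z_{k+1}^\top\Pi x_{k+1}].$$
The sum over $k<T$ is $-\mathbb E[Z_T^\top\Pi x_T]$.

Observability gives $\mathbb E\|x_T\|^2\le K\sum_{k<T}v_k$. Since $\mathbb E\|Z_T\|^2$ is bounded in $T$,
$$2|\mathbb E[Z_T^\top\Pi x_T]|\le\tfrac12\sum_{k<T}v_k+O(1)\qquad(T\to\infty).$$
Finally, $2\chi|\mathbb E[x_k^\top Qy_k]|\le v_k/2+2\mathbb E\|y_k\|_Q^2$. The deviation therefore gains at most $2\limsup_k\mathbb E\|y_k\|^2_Q\le K/N$.

For a decentralized deviation, $x_k$ and $y_k$ are independent given the ages. We may then replace $y_k$ by $\mathbb Ey_k$ in the last step, and by (5) the gain is zero. ∎

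## VI. Illustrative Examples

Take identical scalar agents with $A=1/2$ and $C_W=1$, and let $p=1/2$. This instance satisfies the scheduling hypotheses of [1], and $\mathcal E=\{2/(2+j):j\ge0\}$. At $\alpha=3/5$ the quota policy is exponentially close to optimal, while MATB-P loses $\Omega(N^{-1/2})$. At $\alpha=1/2$ no policy comes within $o(N^{-1/2})$ of $J_R$.

Next, let the agents share a matrix $A$ with $\varrho(A)^2p<1$, and spread their noise levels evenly: $C_{W^i}=(1+i/N)\Sigma$ with $\Sigma>0$. Then $\nu_i=(1+i/N)\nu$, where $\nu$ is the index for $(A,\Sigma)$. Thus $D=ND_\infty+O(1)$, with
$$D_\infty(\lambda)=1-\sum_{\tau\ge0}\big(r(\tau)-r(\tau+1)\big)\min\Big\{1,\Big(\frac{\lambda}{\nu(\tau)}-1\Big)^+\Big\}.$$
This function is continuous and piecewise linear. It can be flat only at a level $r(j)$. For $\mathcal C=\lfloor\alpha N\rfloor$ with $\alpha\in(0,1)\setminus\{r(j):j\ge0\}$, Corollary 1(b) gives
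$$J^*-J_R=\Theta(1/N),\qquad J(\gamma_Q)-J^*=O(1/N).$$

## VII. Conclusion

Under Assumption 1, the cost of enforcing the capacity limit in every slot is governed by the distance between demand and capacity, measured in units of $\sqrt N$. The quota policy achieves this cost up to the constants and the additive term in Theorem 1.

Our lower bound concerns $J^*-J_R$, so it does not exclude policies that are closer to $J^*$ than we have shown $\gamma_Q$ to be. In particular, for $\alpha\in\mathcal E$ we prove only $J(\gamma_Q)-J^*=O(N^{-1/2})$. The case $p=0$ and agent-dependent erasure probabilities are not covered.

## Appendix A: Proof of Lemma 1

For agent $i$ and $j\ge0$, define
$$u_i=\langle\zeta^i\rangle,\qquad P_i(j)=\langle(1-\zeta^i)\mathbf 1_{\tau^i\ge j}\rangle,\qquad E_i(j)=\langle\zeta^i\mathbf 1_{\tau^i<j}\rangle,$$
$$\tilde E_i(j)=\big\langle\zeta^i\mathbf 1_{\tau^i<j}\,\big(1+s(j-1-\tau^i)\big)\big\rangle.$$
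Note that $r(j)E_i(j)\le r(j)\tilde E_i(j)\le E_i(j)$.

The bounded function $\min(\tau,j)$ has conditional drift $\mathbf 1_{\tau<j}-s\zeta\min(\tau+1,j)$, whose average is zero. Substituting $\langle\mathbf 1_{\tau^i<j}\rangle=1-P_i(j)-u_i+E_i(j)$ gives
$$(1+sj)u_i=1-P_i(j)+\tilde E_i(j).\tag{6}$$
Take $j=\kappa_i(\lambda)$, and abbreviate the corresponding quantities to $r_i,P_i,E_i,\tilde E_i$. Summing over the agents yields
$$\sum_ir_iP_i=D(\lambda)-\mathcal C+\langle I\rangle+\sum_ir_i\tilde E_i.\tag{7}$$

Next, $F_i(\tau)=sc_i(\tau)+pF_i(\tau+1)$. Suppressing $i$, this implies
$$c(\tau_k)+\tfrac1s\,\mathbb E[F(\tau_{k+1})-F(\tau_k)\mid\tau_k,\zeta_k]=F(0)+(1-\zeta_k)\sum_{j\le\tau_k}\big(F(j+1)-F(j)\big).\tag{8}$$
Since $\kappa(\lambda)=j$ on $[\nu(j-1),\nu(j))$, the last sum equals $\int_0^\infty r(\kappa(\lambda))\mathbf 1_{\tau_k\ge\kappa(\lambda)}\,d\lambda$.

*Lower bound.* Apply (8) to the bounded cost $\min(c,m)$, for which the drift averages to zero. As $m\to\infty$, the corresponding $F(0)$ and the increments of $F$ increase to their original values. Monotone convergence gives
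$$NJ(\gamma)\ge\sum_iF_i(0)+\int_0^\infty\sum_ir_iP_i\,d\lambda .$$
Substitute (7) for $\lambda<\lambda^*$. Then use $\langle I\rangle\ge0$, $\tilde E_i\ge E_i$, and $r_i\ge r(L)$ for $\lambda\le\lambda^*+1$.

*Upper bound.* Average (8) over $k<T$ and discard the nonnegative terminal term $\mathbb EF(\tau_T)/(sT)$. For finite-horizon averages, (7) holds with error $O(1/T)$, uniformly in $\lambda<\lambda^*$. Substitute it there and use $r_i\tilde E_i\le E_i$. For $\lambda\ge\lambda^*$, use $r_i\le1$. Letting $T\to\infty$ proves the claim. ∎

## Appendix B: Proof of Proposition 1

A small group schedules every member of age at least $L$. Consider a large group $G$, and let $t=\lceil\eta|G|\rceil$. Its $t$ highest-ranked members, in the order of Step 6, are scheduled in every slot.

Suppose a member of age at least $a$ is unscheduled in slot $k$. Then $k\ge a$, and more than $t$ members had no success in slots $k-a,\dots,k-1$.

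In each of these slots, the members with no success since the start of slot $k-a$ are strictly older than the rest. The $t$ highest-ranked members are therefore among them, and each success of a highest-ranked member removes one of them. So the highest-ranked members had fewer than $|G|$ successes in total over the $a$ slots.

Unconditionally, that total has law $\mathrm{Bin}(at,s)$. For $a\ge a_0:=\max\{L,\lceil2/(s\eta)\rceil\}$, its mean is at least $2|G|$. Hoeffding's inequality bounds the probability of the event by $e^{-ats^2/2}\le e^{-am_0/K}$. Multiplying by $|G|$ and summing over the groups proves the first claim.

Let $O_k(a)=\sum_i\mathbb P(\tau^i_k\ge a)$. For $a\ge a_0$ and large $N$, the first claim gives
$$O_{k+1}(a+1)\le pO_k(a)+N(p/2)^a .$$
Divide by $p^{a+1}$ and iterate, using $O_k(a_0)\le N$ and $O_0(a)=0$ for $a\ge1$. This gives $O_k(a)\le KNp^a$. ∎

## Appendix C: Proof of the Upper Bound in Theorem 1

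**1. The cost of the $m$th pick.** Let $\ell(m)$ be the Lebesgue measure of $\{\lambda\in[0,\lambda^*+1]:\Delta(\lambda)\le2m\}$. We claim that
$$z^\pm(m)\le K\ell(m)\qquad(m\le H).\tag{9}$$

If $z^+(m)>y>0$, at most $2m-2$ agents have $x^+_i\le y$. All other agents have $\kappa_i(\lambda^*+y)\le\kappa_i$. By (3),
$$\mathcal C-2m\le D(\lambda^*+y)\le\mathcal C.$$
So $\ell(m)\ge\min\{z^+(m),1\}$, which suffices because $z^+(m)\le K$.

If $z^-(m)>y>0$, then $y<\lambda^*$, and at most $2m-1$ agents have $\kappa_i\ge1$ and $x^-_i\le y$. All other agents have $\kappa_i(\lambda^*-y)\ge\kappa_i$. Hence
$$\mathcal C<D(\lambda^*-y)\le\mathcal C+2m,$$
and $\ell(m)\ge z^-(m)$. This proves (9).

**2. Good slots.** Call agent $i$ *marked* in slot $v$ if $\beta^i_v=1$ and $\beta^i$ vanishes in the $L$ preceding and the $L$ following slots. Marks have probability $\vartheta$ and are independent across agents. They are used only in the analysis.

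An agent marked in slot $v$ has age at least $L$. If it is scheduled in that slot, its age in slot $v+l$ is $l-1$ for $1\le l\le L+1$.

Call slot $v$ *typical* if, for every group $G$ and every integer $h\in[m_0/(L+1),|G|]$, at least $\vartheta h/2$ of the first $h$ members of $G$ are marked. By Hoeffding's inequality and a union bound, this fails with probability at most $Ke^{-m_0/K}$.

The law of the copies converges to a product of stationary laws. In stationarity, a copy with threshold $j$ is active with probability $r(j)\ge4\eta$. If $j\ge1$, it has age $j-1$ with probability $sr(j)\ge4\eta$. The stationary excess $d$ is a sum of $N$ independent indicators minus $\mathcal C$, and its mean lies in $[-1,0]$ by (3). Hoeffding's inequality thus bounds the limiting probability that a slot is not normal by $Ke^{-m_0/K}$.

For $k\ge4L+1$, call slot $k$ *good* if every slot in the window $[k-3L-1,k]$ is normal and typical. Then
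$$\limsup_k\mathbb P(k\text{ is not good})\le Ke^{-m_0/K}.\tag{10}$$

**3. The penalty in a good slot.** In a good slot $I_k=0$, and small groups contribute nothing to (2). Fix a large group $G$ with threshold $j$, and omit the superscript $G$.

Let $S_v$ and $\tilde S_v$ count its real and virtual successes in slot $v$. Put $\delta_v=u_v-\tilde u_v$. By the pairing, $S_v-\tilde S_v$ lies between $0$ and $\delta_v$. Let $Y_v$ count the members of age at least $j$.

An agent has age below $j$ exactly when it succeeded in one of the last $j$ slots. Therefore
$$\tilde u_v=|G|-\sum_{l=1}^j\tilde S_{v-l},\qquad Y_v\ge|G|-\sum_{l=1}^jS_{v-l},$$
and so
$$Y_v-u_v\ge-\delta_v-\sum_{l=1}^j(S_{v-l}-\tilde S_{v-l}).\tag{11}$$
Equality holds in (11) if no member of age at most $j-2$ was scheduled in slots $v-j,\dots,v-1$, because then no member succeeded twice in those slots.

Let $d^\circ$ be the maximum of $|\delta_v|$ over the window. If $d^\circ>0$, then $G$ was adjusted in some slot $v$ of the window with $|d_v|=d^\circ$. Put $m^\circ=m_v$ for that slot. The number $h$ of members of $G$ among the first $m^\circ$ picks of its list is at least $m^\circ/(L+1)$. By the choice of $\Lambda$,
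$$\vartheta h/2\ge2(L+1)d^\circ.\tag{12}$$

*Case 1: $G$ belongs to the $+$ list.* Here $\delta_v\le0$ throughout the window. For $v\in[k-2L-1,k]$, (11) gives $Y_v\ge u_v$, so no member younger than $j$ is scheduled. Hence (11) is an equality for $v\in[k-L-1,k]$, and
$$0\le Y_v-u_v\le(L+1)d^\circ.$$
If $d^\circ=0$, the group contributes no penalty.

Otherwise, at least $\vartheta h/2$ of its first $h$ members are marked in slot $k-j-1$. They all have age at least $j$, so at most $(L+1)d^\circ$ of them are unscheduled in that slot. By (12), at least $(L+1)d^\circ$ of the first $h$ members have age exactly $j$ in slot $k$.

By the tie-breaking rule, the $Y_k-u_k$ unscheduled members of age at least $j$ all have age $j$ and lie among the first $h$. The group's penalty is at most $(L+1)d^\circ z^+(m^\circ)$.

*Case 2: $G$ belongs to the $-$ list.* Here $j\ge1$, and (4) gives $0\le\delta_v\le\eta|G|/(L+1)$ throughout the window. For $v\in[k-2L-1,k]$, the number of members of age at least $j-1$ is at least
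$$|G|-\sum_{l=1}^{j-1}S_{v-l}\ \ge\ u_v+\tilde S_{v-j}-\sum_{l=0}^{j-1}\delta_{v-l}\ \ge\ u_v .$$
The last step holds because $\tilde S_{v-j}$ is the number of copies of age $j-1$ in slot $v$, which is at least $2\eta|G|$.

So no member younger than $j-1$ is scheduled in these slots. Thus (11) is an equality for $v\in[k-L-1,k]$, and
$$0\le u_v-Y_v\le(L+1)d^\circ.$$
In particular, every member of age at least $j$ is scheduled. If $d^\circ=0$, there is no penalty.

Otherwise, all members marked in slot $k-j$ were scheduled then, and they have age $j-1$ in slot $k$. By (12) and the tie-breaking rule, the $u_k-Y_k$ scheduled members younger than $j$ all have age $j-1$ and lie among the first $h$. The group's penalty is at most $(L+1)d^\circ z^-(m^\circ)$.

Summing over the at most $2(L+1)$ groups and using (9), a good slot satisfies
$$g_k\le K\sum_{v=k-3L-1}^k|d_v|\;\ell\big(\max\{\Lambda|d_v|,m_0\}\big).\tag{13}$$

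**4. Taking expectations.** For fixed $N$, each term of (13) is a bounded function of the copies. Its expectation converges to
$$\int_0^{\lambda^*+1}\mathbb E\Big[|d|\,\mathbf 1\big\{\Delta(\lambda)\le2\max\{\Lambda|d|,m_0\}\big\}\Big]d\lambda .$$

If $\Delta(\lambda)\le2m_0$, then $\Delta(\lambda)\ge\Delta_0$ and the definition of $m_0$ force $\Delta(\lambda)\le2\sqrt N$. In that case we use $\mathbb E|d|\le K\sqrt N$. Otherwise the indicator requires $|d|\ge\Delta(\lambda)/(2\Lambda)$, and we use the Cauchy–Schwarz and Hoeffding inequalities. In both cases the integrand is at most
$$K\sqrt N\,e^{-\Delta(\lambda)^2/(KN)}.$$
Good slots therefore contribute at most $KN\Phi_N(1/K)$ to $\limsup_k\mathbb Eg_k$.

In any slot, the part of (2) that does not come from unscheduled agents of age at least $a_0$ is at most $KN$. By (10), this part contributes at most $KNe^{-m_0/K}$ in slots that are not good. By Proposition 1, the remaining part has expectation at most
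$$\sum_{a\ge a_0}K(1+a)b^a\,Ne^{-am_0/K}\le KNe^{-m_0/K}.$$
Since $m_0\ge(\sqrt N+\Delta_0)/8-1$, Lemma 1 gives the upper bound. ∎

## Appendix D: Proof of the Lower Bound in Theorem 1

Fix a policy for Problem 1 and a price $\lambda\in[0,\lambda^*+1]$. Write $\Delta=\Delta(\lambda)$, and let $M,P,E,I$ be the averages of $M_k(\lambda),P_k(\lambda),E_k(\lambda),I_k$. We show that, for a small constant $\varepsilon>0$,
$$\Delta\le\varepsilon N\quad\Longrightarrow\quad M\ge K^{-1}\sqrt N\,e^{-K\Delta^2/N}.\tag{14}$$
We may assume $M\le\sqrt N$.

If $\lambda\ge\lambda^*$, (7) gives $I+r(L)E\le\Delta+P$. If $\lambda<\lambda^*$, it gives $r(L)P\le\Delta+I+E$. In either case
$$P+E+I\le K(\sqrt N+\Delta).\tag{15}$$

Let $n_k$ count the due agents, so that $n_k-\mathcal C=P_k(\lambda)-E_k(\lambda)-I_k$. Set $\sigma=1$ if $\lambda\ge\lambda^*$ and $\sigma=-1$ otherwise. Then
$$M_k(\lambda)\ge\big(\sigma(n_k-\mathcal C)\big)^+,\qquad\langle|n-\mathcal C|\rangle\le K(\sqrt N+\Delta).\tag{16}$$

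Condition on the history through the decision in slot $k$. Then $n_{k+1}$ is a constant plus a $\mathrm{Bin}(y_k,p)$ variable. Here $y_k$ counts the scheduled agents with $\kappa_i(\lambda)\ge1$ and $\tau^i_k\ge\kappa_i(\lambda)-1$.

At least $N-D(\lambda)$ agents have $\kappa_i(\lambda)\ge1$, and (6) gives $u_i\ge r_i-P_i$. Thus
$$\langle y\rangle\ge\sum_{i:\kappa_i(\lambda)\ge1}(u_i-E_i)\ge r(L)(\alpha_0N-\Delta)-P-E.$$
Put $\varepsilon_1=r(L)\alpha_0/4$. For small $\varepsilon$ and large $N$, (15) gives $\langle y\rangle\ge2\varepsilon_1N$. Since $y_k\le N$, it follows that $\langle\mathbf 1_{y\ge\varepsilon_1N}\rangle\ge\varepsilon_1$.

Let $\bar n_k$ be the conditional mean of $n_{k+1}$. By (16), Jensen's inequality and Markov's inequality, there is $x=K(\sqrt N+\Delta)$ such that the event
$$y_k\ge\varepsilon_1N,\qquad|\bar n_k-\mathcal C|\le x\tag{17}$$
has average probability at least $\varepsilon_1/2$.

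We now use a standard lower bound on binomial tails. For $Y\sim\mathrm{Bin}(y,p)$ with $y$ large, and $0\le t\le y\min(p,s)/4$,
$$\mathbb P\big(\pm(Y-py)\ge t\big)\ge K^{-1}e^{-Kt^2/y}.$$
It follows by applying Stirling's formula to the first $\lfloor\sqrt y\rfloor$ atoms beyond $py\pm t$.

After decreasing $\varepsilon$ if necessary, this bound applies on (17) with $t=x+\sqrt N$. So on (17), the conditional probability that $\sigma(n_{k+1}-\mathcal C)\ge\sqrt N$ is at least $K^{-1}e^{-K\Delta^2/N}$. The first inequality in (16) now proves (14).

It remains to handle prices with $\Delta>\varepsilon N$. With probability $p^{LN}$, all channel variables vanish in the $L$ slots before $k$. Every agent is then due at every $\lambda\in[\lambda^*,\lambda^*+1]$, and so $P_k(\lambda)\ge1$. By Lemma 1,
$$N(J(\gamma)-J_R)\ge r(L)p^{LN}.$$
On the other hand, prices with $\Delta>\varepsilon N$ contribute at most $(\lambda^*+1)\sqrt Ne^{-\theta\varepsilon^2N}$ to $N\Phi_N(\theta)$. This is at most $p^{LN}$ for a large enough constant $\theta$.

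Combining this with (14) and Lemma 1 gives $J(\gamma)-J_R\ge\Phi_N(K)/K$ for every policy. ∎

## Appendix E: Proof of Proposition 2

Let $x_i$ be the average frequency of denied requests of agent $i$, and let $I=\langle I_k\rangle$. No agent is scheduled below age $j_i$. Applying (6) at $j_i$ and at $j_i+1$ gives
$$(1+sj_i)u_i=1-P_i(j_i),\qquad\langle\mathbf 1_{\tau^i=j_i}\rangle=su_i .$$
An unscheduled agent of age at least $j_i$ either was denied or did not request at age $j_i$. Hence $P_i(j_i)=x_i+(1-q_i)su_i$, and therefore $u_i=\bar r_i(1-x_i)$. Since $\sum_i\bar r_i\le\mathcal C$ and $\bar r_i\ge1/K$,
$$I\ge\sum_i\bar r_ix_i\ge K^{-1}\sum_ix_i .\tag{18}$$

Let $n_k$ count the requests in slot $k$. Then $n_k-\mathcal C$ equals the number of denied requests minus $I_k$, so (18) gives
$$\langle|n-\mathcal C|\rangle\le KI.\tag{19}$$

Given the history through the decision in slot $k$, $n_{k+1}$ is a sum of independent indicators. Let $v_k$ be its conditional variance. A scheduled agent requests in the next slot with probability $p+sq_i\mathbf 1_{j_i=0}$, so it contributes at least $ps(1-\bar r_i)$ to $v_k$. Using (18),
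$$\langle v\rangle\ge ps\sum_i\bar r_i(1-x_i)(1-\bar r_i)\ge ps\big(K^{-1}(N-\mathcal C)-I\big).$$
Thus either $I\ge\sqrt N$ or $\langle v\rangle\ge N/K$.

A sum $Y$ of $N$ independent indicators with variance $v$ has fourth central moment at most $3v^2+v$, and $v\le N/4$. For $N\ge4$, Hölder's inequality gives
$$\mathbb E|Y-\mathcal C|\ge\tfrac12\mathbb E|Y-\mathbb EY|\ge\frac{v}{2\sqrt{3v+1}}\ge\frac v{2\sqrt N}.$$
Applying this conditionally and using (19), we get $I\ge\sqrt N/K$ in both cases. Finally, Lemma 1 gives
$$N(J(\gamma)-J_R)\ge r(L)\lambda^*I\ge\sqrt N/K .\qquad∎$$
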